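\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\TTE}{\mathrm{TTE}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Ym}{Y_{\max}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{Reducing the Effective Order of Neighborhood Interference\\ under Unit Randomized Design}
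\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatments spill over along a network, estimating the total treatment effect (TTE) from a Bernoulli experiment requires extrapolating far from the assignments that are observed. For interactions of order $\beta$ on $n$ units with network degree $d$, Cortez, Eichhorn and Yu gave an unbiased estimator with variance $O(d^{\beta+2}/n)$, and a lower bound that does not depend on $d$. Under their assumptions, we show that the order governing the sample size is $\rho\beta$ rather than $\beta$, where $\rho=(1-p)/(1+p)$ and $p\le 1/2$ is the treatment probability. For each $k\le\beta$ we give an estimator with variance $O(d^{k+1}/n)$ whose bias decays like $\exp(-c(k+1-\rho\beta)^{3/2}/\sqrt{p\beta})$ beyond $\rho\beta$. We prove a lower bound for all estimators with exactly the same exponent. For any small fixed accuracy and large $\beta$, the necessary and sufficient population size is $d^{\rho\beta+\Theta(\beta^{1/3})}$ as $d\to\infty$. In a balanced experiment this is roughly the cube root of what any unbiased estimator needs. We also determine the minimax mean squared error up to an absolute constant for all $n$, $d$, $\beta$ and $p\le1/2$.
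\end{abstract}

\section{Introduction}

An organization deciding whether to adopt an intervention wants to compare two worlds, one in which everybody receives it and one in which nobody does. The difference in average outcomes is the \emph{total treatment effect} (TTE). The simplest experiment treats each person independently at random. If people are affected by their neighbors, this experiment almost never reproduces either world within a large neighborhood, so a useful estimate must rely on structure in the outcomes.

Cortez, Eichhorn and Yu \cite{CEY} proposed such a structure. Each outcome is a polynomial of degree at most $\beta$ in the neighbors' treatments, with coefficients whose absolute values sum to at most $\Ym$. Their main theorem states that, for treatment probabilities in $[p,1-p]$, their estimator SNIPE is unbiased with variance at most
\begin{equation}\label{eq:old}
\frac{\din\dout\Ym^2}{n}\Big(\frac{e\din}{\beta}\max\Big\{4\beta^2,\frac1{p(1-p)}\Big\}\Big)^{\beta},
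\end{equation}
where $\din$ and $\dout$ bound the in-degrees and out-degrees. They also prove a lower bound $\Omega(1/(np^\beta))$ and leave the dependence on the degree open. To our knowledge, later worst-case guarantees for this model and design retain the factor $d^\beta$, which counts the interactions in a neighborhood.

We show that this count overstates the difficulty. The bound on the coefficients ties the high-order Fourier components of an outcome to the low-order ones. An estimator can therefore omit a constant fraction of the orders, correct for them using the rest, and incur only an exponentially small bias. Table~\ref{tab} compares the resulting sample sizes.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Estimator & Population size & Reference\\
\midrule
Horvitz--Thompson & exponential in $d$ & \cite{AS,UKBK}\\
SNIPE & $O(d^{\beta+2})$ sufficient & \cite{CEY,EKUY}\\
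Any estimator & lower bound constant in $d$ & \cite{CEY}\\
\midrule
Any unbiased estimator & $\Omega(d^{\beta})$ necessary; $\Omega(d^{\beta+1})$ if $p<1/2$ & Theorem~\ref{thm:minimax}\\
Reweighted SNIPE & $d^{\rho\beta+5\omega}$ sufficient & Corollary~\ref{cor}\\
Any estimator & $d^{\rho\beta+\omega/4}$ necessary & Corollary~\ref{cor}\\
\bottomrule
\end{tabular}
\caption{Population size for root mean squared error $\epsilon\Ym$ on all networks of degree $d\to\infty$ under Bernoulli$(p)$ design. Here $\rho=\frac{1-p}{1+p}$ and $\omega=(p\beta)^{1/3}\log^{2/3}(1/\epsilon)$. The last two rows assume $C_0\le\log(1/\epsilon)\le p\beta/C_0$ for an absolute constant $C_0$.}
\label{tab}
\end{table}

Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item Under the hypotheses of \eqref{eq:old}, including non-uniform probabilities, we construct for each $k<\beta$ an estimator with variance $O(\dout\din^k/n)$ and bias at most $2\Ym e^{-J_{k+1}}$. The exponent $J_r$ is explicit, and it is positive exactly when $r>\rho\beta$ (Theorem~\ref{thm:upper}).
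\item For uniform probabilities, we show that the minimax risk over networks of degree $d$ is within an absolute constant of the value of a convex program in $\beta+1$ variables (Theorem~\ref{thm:minimax}). This closes the gap left in \cite{CEY}.
\item We prove that no estimator improves on the exponent $J_r$ (Theorem~\ref{thm:lower}). For growing $\beta$, this gives the consistency threshold and the exact error exponent on \emph{every} regular network (Corollary~\ref{cor}).
\end{enumerate}

For a concrete comparison, take $p=1/2$ and $\beta=12$. The bound \eqref{eq:old} is $O(d^{14}/n)$, while our estimator with $k=7$ has variance $O(d^8/n)$ and bias below $0.034\,\Ym$. For $\beta=30$ and $k=15$, the variance bound falls from $O(d^{32}/n)$ to $O(d^{16}/n)$, with bias below $0.019\,\Ym$. The gain grows with $p\beta$. When $p\le1/3$ and $p\beta=O(1)$, we show that SNIPE is already optimal up to a constant.

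\section{Related Literature}

The closest work after \cite{CEY} is by Eichhorn, Khan, Ugander and Yu \cite{EKUY}, who extend SNIPE to general designs. For unit randomization and outcomes bounded by $B$, their variance bound gives $2B^2d^{\beta+2}/(np^\beta)$. They also study an estimator of order below the true order. They bound its bias by the total size of the omitted coefficients, which can be all of $\Ym$. Loomba and Eckles \cite{LE} identify Fourier levels with Taylor coefficients of the mean outcome as a function of the treatment probability, and analyze the bias and variance of truncating this expansion. We use the same identity, but we reweight the retained levels. Wang and Li \cite{WL} reduce the variance of SNIPE using covariates.

Minimax questions have been studied for other interference models. Kandiros, Harshaw and S\"avje \cite{KHS} optimize over both designs and estimators under arbitrary neighborhood interference. Karwa and Airoldi \cite{KA} give conditions under which Horvitz--Thompson is rate optimal among unbiased estimators. Delarue and Lobel \cite{DL} trade bias against variance for static estimators under bounded interference.

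Our methods draw on two other areas. The duality between linear estimators and two-point lower bounds is classical in functional estimation \cite{Donoho}. Our programs resemble those of lossy population recovery, which Moitra and Saks \cite{MS} and Polyanskiy, Suresh and Wu \cite{PSW} analyzed by duality and complex analysis, and we follow that strategy. The dual problem that arises here concerns the \emph{incomplete polynomials} of Lorentz \cite{Lorentz}. Inequality \eqref{eq:KL} below, and its sharpness on the exponential scale, belong to that theory \cite{KL,SV}. The constant $\rho$ is also known from the Fourier coefficients of powers of a Blaschke factor \cite{SZ}. Our additions are the reduction of TTE estimation to this problem and a non-asymptotic matching construction in the $\ell_1$ norm of the coefficients.

\section{Model}

\subsection{Causal Network}

The setting is that of \cite{CEY}. A known directed graph $\cG$ on $[n]$, with self-loops allowed, has an edge $(j,i)$ if treating $j$ may affect $i$. Write $\cN_i$ for the in-neighborhood of $i$. In-degrees are at most $\din$ and out-degrees are at most $\dout$. The network has \emph{degree $d$} if we can take $\din=\dout=d$. It is \emph{$d$-regular} if all in-degrees and out-degrees equal $d$.

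\subsection{Potential Outcomes Model}

Let $\bz\in\{0,1\}^n$ be the treatment vector and let $\cS_i^k=\{\cS\subseteq\cN_i:|\cS|\le k\}$. Fix an integer $1\le\beta\le\din$.

\begin{assumption}[Low Order Interactions]\label{ass}
For every $i\in[n]$,
\[
Y_i(\bz)=\sum_{\cS\in\cS_i^\beta}c_{i,\cS}\prod_{j\in\cS}z_j,
\qquad\text{with}\qquad
\sum_{\cS\in\cS_i^\beta}|c_{i,\cS}|\le\Ym.
\]
\end{assumption}

The same formula defines $Y_i$ at non-binary arguments.

\subsection{Causal Estimand and Randomized Design}

The estimand is $\TTE=\frac1n\sum_i(Y_i(\mathbf 1)-Y_i(\mathbf 0))$. The treatments $z_i\sim\mathrm{Bernoulli}(p_i)$ are independent, with $p_i\in[p,1-p]$ and $0<p\le1/2$. The design is \emph{uniform} if all $p_i=p$. We observe $\bz$ and the outcomes $Y_i=Y_i(\bz)$ once. Throughout,
\[
q=1-p,\qquad \rho=\frac{1-p}{1+p}\in[\tfrac13,1).
\]
We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to absolute constants.

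\section{Estimator}

We consider estimators $\frac1n\sum_iY_iw_i(\bz)$ with weights of order $k\le\beta$,
\begin{equation}\label{eq:w}
w_i(\bz)=\sum_{\cS\in\cS_i^k}\Big(a_{|\cS|}\prod_{j\in\cS}\frac{z_j-p_j}{p_j}-\bar a_{|\cS|}\prod_{j\in\cS}\frac{p_j-z_j}{1-p_j}\Big).
\end{equation}
The terms with multipliers $a_0,\dots,a_k$ estimate $Y_i(\mathbf 1)$, and those with $\bar a_0,\dots,\bar a_k$ estimate $Y_i(\mathbf 0)$. Setting every multiplier to one gives the estimator SNIPE$(k)$ of \cite{CEY}.

\subsection{Building Intuition under Uniform Design}

Take $p=1/2$ and $\beta=3$. In expectation, SNIPE$(1)$ counts an interaction of size $t$ with weight $tp^{t-1}$, which is $1,1,\frac34$ for $t=1,2,3$. Multiplying it by $8/7$ gives a first-order estimator with bias at most $\Ym/7$ on the whole cubic model.

In general, the mean of an estimator of order $k$ depends on the polynomial $F(x)=\frac1n\sum_iY_i(x\mathbf 1)$ through its first $r=k+1$ Taylor coefficients at $p$. The estimator cannot detect an $F$ with a zero of order $r$ at $p$. Assumption~\ref{ass} bounds $F$ on the complex unit disk, and the natural bounded function with such a zero is $\big(\frac{x-p}{1-px}\big)^r$. Its derivative at $x=1$ is $r/\rho$, while a polynomial of degree $\beta$ bounded by one has derivative at most $\beta$ there. This suggests that undetectable polynomials must be small at $x=1$ once $r>\rho\beta$. Lemma~\ref{lem:zero} proves this.

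\subsection{Reweighted SNIPE in the General Setting}

Define SNIPE$(\beta,k)$ by \eqref{eq:w}, where $a$ and $\bar a$ are any minimizers of
\begin{equation}\label{eq:LP}
\begin{aligned}
B(a)&=\max_{0\le t\le\beta}\Big|\sum_{\ell=0}^ka_\ell\binom t\ell q^\ell p^{t-\ell}-1\Big|,\\
\bar B(\bar a)&=\max_{0\le t\le\beta}\Big|q^t\sum_{\ell=0}^k\bar a_\ell\binom t\ell(-1)^\ell-\Ind(t=0)\Big|.
\end{aligned}
\end{equation}
These are linear programs in $k+2$ variables that involve neither the network nor the data. For $k=\beta$ the minima are zero and all multipliers equal one, so we recover SNIPE$(\beta)$. Each weight is a combination of elementary symmetric polynomials. Given the multipliers, the estimate takes $O(nk\din)$ arithmetic operations.

\section{Properties of the Estimator under Bernoulli Design}

For $0<r\le b$ and $0<s\le1$, define
\[
J(b,r,s)=\int_s^1\frac{\sqrt{(r^2-b^2\nu^2)_+}}{\nu\sqrt{1-\nu^2}}\,d\nu,
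\qquad I(\kappa)=J(1,\kappa,\rho),
\qquad J_r=J(\beta,r,\rho)=\beta I(r/\beta).
\]
The function $I$ is continuous and vanishes for $\kappa\le\rho$. For $\rho<\kappa<1$ it equals $\kappa\artanh(v/\kappa)-\artanh v$, where $v^2=(\kappa^2-\rho^2)/(1-\rho^2)$. Appendix~\ref{app:poly} shows that
\begin{equation}\label{eq:Jsize}
\frac{(r-\rho\beta)_+^{3/2}}{3\sqrt{p\beta}}\le J_r\le\frac{3(r-\rho\beta)_+^{3/2}}{\sqrt{p\beta}}.
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds and each $p_i\in[p,1-p]$. Let $\varepsilon_k=e^{-J_{k+1}}$ for $1\le k<\beta$, and let $\varepsilon_\beta=0$. For $1\le k\le\beta$, the estimator \textup{SNIPE}$(\beta,k)$ satisfies
\[
\big|\E[\widehat{\TTE}]-\TTE\big|\le2\Ym\varepsilon_k,
\qquad
\Var[\widehat{\TTE}]\le\frac{4\dout\Ym^2}{n}\,(1+3^k\varepsilon_k)^2\Big(\frac{e\,\din\,q}{kp}\Big)^k.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The endpoint $k=\beta$ removes one factor of $\din$ from \eqref{eq:old}, using only a standard variance inequality. The substance of the theorem is the range $\rho\beta<k<\beta$, where each step down in $k$ removes a further factor.

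\subsection{Minimax Lower Bounds on Mean Squared Error}

From now on the design is uniform and $1\le\beta\le d\le n$. Let
\[
\cR(\cG)=\Ym^{-2}\,\inf_{\widehat{\TTE}}\ \sup_{\mathbf c}\ \E\big[(\widehat{\TTE}-\TTE)^2\big].
\]
The supremum is over coefficients satisfying Assumption~\ref{ass}. The infimum is over all measurable estimators, which may depend on $\cG$, $\beta$, $p$ and $\Ym$. Let $\cR^*(n,d)$ be the maximum of $\cR(\cG)$ over networks of degree $d$ on $n$ nodes. Set
\[
N_\ell=\binom d\ell\Big(\frac qp\Big)^\ell,\qquad
a_\ell^*=1-\Big(-\frac pq\Big)^\ell,\qquad
K=\sum_{\ell=1}^\beta N_\ell\,(a_\ell^*)^2.
\]
Thus $K$ is the second moment of a SNIPE$(\beta)$ weight on $d$ neighbors. For real $m>0$, define
\begin{equation}\label{eq:Lambda}
\Lambda(m)=\min_{a\in\mathbb R^{\beta+1}}\bigg\{\max_{0\le t\le\beta}\Big|\sum_{\ell=0}^\beta a_\ell\binom t\ell q^\ell p^{t-\ell}-\Ind(t>0)\Big|^2+\frac1m\sum_{\ell=0}^\beta N_\ell a_\ell^2\bigg\}.
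\end{equation}

\begin{theorem}[Minimax Risk]\label{thm:minimax}
For all $1\le\beta\le d\le n$ and $0<p\le1/2$,
\[
\frac{\Lambda(n/d)}{128\pi^2}\le\cR^*(n,d)\le\Lambda(n/d).
\]
Moreover, let $\cG$ be any $d$-regular network, and let $m\le n$ be its number of distinct in-neighborhoods. Then $\cR(\cG)\ge\Lambda(m)/(32\pi^2)$. Every estimator that is unbiased on $\cG$ throughout the model has worst-case variance at least $\Ym^2K/(4\pi^2m)$.
\end{theorem}

The proof, in Appendix~\ref{app:minimax}, compares two priors, as in \cite{CEY}. Our priors hide the signal behind random baseline outcomes, and the signal comes from the dual of \eqref{eq:Lambda}. The next theorem makes the bound explicit.

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every integer $1\le r<\beta$ and every $0<m\le\big(\frac{dq}{\beta p}\big)^r$,
\[
\Lambda(m)\ge c\,(1+J_r)^{-8}e^{-2J_r}.
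\]
\end{theorem}

The prefactor depends only on $J_r$, so the bound is a constant for $r\le\rho\beta$ and remains informative near the threshold. Appendix~\ref{app:lower} builds the hard instances from associated Legendre functions.

\subsection{Sample Size and the Error Exponent}

The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Under uniform design with $p\le1/2$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $2\le r<\beta$. If $n/d\ge\big(\frac{9edq}{(r-1)p}\big)^{r-1}$, then $\cR^*(n,d)\le68e^{-2J_r}$. If $n/d\le\big(\frac{dq}{\beta p}\big)^r$, then $\cR^*(n,d)\gtrsim(1+J_r)^{-8}e^{-2J_r}$.

\item There is an absolute constant $C_0$ with the following property. Fix $\beta,p,\epsilon$ with $C_0\le\log(1/\epsilon)\le p\beta/C_0$, and put $\omega=(p\beta)^{1/3}\log^{2/3}(1/\epsilon)$. For all sufficiently large $d$,
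\[
\cR^*(n,d)\le\epsilon^2\ \text{ if }n\ge d^{\rho\beta+5\omega},
\qquad
\cR^*(n,d)>\epsilon^2\ \text{ if }n\le d^{\rho\beta+\omega/4}.
\]

\item Fix $p$ and $\kappa\in(0,1)$. Take any sequence of $d$-regular networks with $\beta\to\infty$, $d/\beta\to\infty$ and $n=(d/\beta)^{(\kappa+o(1))\beta}$. If $\kappa<\rho$, then $\liminf\cR(\cG)>0$. If $\kappa>\rho$, then
\[
\cR(\cG)=\exp\big(-(2I(\kappa)+o(1))\beta\big).
\]
In both cases, the worst-case variance of every unbiased estimator, divided by $\Ym^2$, tends to infinity.

\item If $p\le1/3$, then $81^{-p\beta}\min\{1,dK/n\}\lesssim\cR^*(n,d)\le\min\{1,dK/n\}$. For fixed $\beta$, the risk is therefore of order $\min\{1,d^{\beta+1}/(np^\beta)\}$.
\end{enumerate}
\end{corollary}

For fixed $\beta$ and $p$, part (a) says that the risk descends in steps. It equals $e^{-2J_r}$, up to a factor polynomial in $1+J_r$, throughout the range $d^r\ll n\ll d^{r+1}$.

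\begin{remark}
The gain relies on $\Ym$ bounding the sum of the absolute coefficients, as it does in \cite{CEY}. It is not available in general if only the outcomes are bounded, as in \cite{EKUY}. Indeed, the polynomial $F=((x-p)/q)^\beta$ in Appendix~\ref{app:minimax} gives a signal bounded by one, with effect $a^*_\beta$ and second moment $1/N_\beta$. For $p\le1/3$ or odd $\beta$, the argument there then gives constant risk over bounded outcomes whenever $m\le N_\beta$.
\end{remark}

\section{Conclusions and Future Work}

Insisting on unbiasedness under low order interactions is expensive. Accepting a small bias lowers the effective order from $\beta$ to about $\beta(1-p)/(1+p)$, and no estimator can lower it further. We leave two questions open.

\paragraph{Individual Networks.} On a given regular network, Theorem~\ref{thm:minimax} places the effective sample size between $n/d$ and $n$. This determines the exponent in Corollary~\ref{cor}(c), but it leaves a factor of $d$ that depends on how neighborhoods overlap.

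\paragraph{Non-uniform Designs.} Theorem~\ref{thm:upper} uses only the range of the probabilities $p_i$. It would be useful to know the effective order for a given profile of probabilities.

\appendix

\section{Polynomials with a Multiple Zero}\label{app:poly}

We first verify \eqref{eq:Jsize}. Let $\kappa=r/\beta>\rho$. On $[\rho,\kappa]$, the integrand of $I(\kappa)$ is
\[
\sqrt{\frac{\kappa-\nu}{1-\nu}}\cdot\frac1\nu\sqrt{\frac{\kappa+\nu}{1+\nu}}.
\]
The first factor lies between $\sqrt{(\kappa-\nu)/(1-\rho)}$ and $\sqrt{(\kappa-\rho)/(1-\rho)}$. The second lies in $[1,3]$, because $1/3\le\nu\le\kappa\le1$. Integrating and using $p\le1-\rho\le2p$ gives \eqref{eq:Jsize}.

We will also use the following observation.
\begin{equation}\label{eq:slope}
-s\,\partial_sJ(\beta,r,s)=\sqrt{\frac{(r^2-\beta^2s^2)_+}{1-s^2}}\quad\text{is nonincreasing in $s$ and at most $r$.}
\end{equation}

Let $\cP$ be the space of real polynomials of degree at most $\beta$. Let $\|F\|_1$ be the sum of the absolute values of the coefficients of $F$. This norm is submultiplicative and bounds $|F|$ on the closed unit disk. The dual norm of a linear functional $E$ on $\cP$ is $\max_{t\le\beta}|E(x^t)|$.

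\begin{lemma}\label{lem:zero}
Let $1\le r\le\beta$ and $0<\alpha<1$. If $F\in\cP$ is divisible by $(x-\alpha)^r$ and $\|F\|_1\le1$, then
\[
|F(1)|\le e^{-J(\beta,r,\frac{1-\alpha}{1+\alpha})},\qquad |F(0)|\le e^{-J(\beta,r,\frac{\alpha}{1+\alpha})}.
\]
\end{lemma}

\begin{proof}
Assume $F\not\equiv0$, and write $\kappa=r/\beta$ and $J(s)=J(\beta,r,s)$. We begin with the growth bound for incomplete polynomials \cite{KL,SV}. If $R(t)$ has degree at most $\beta$, is divisible by $t^r$, and satisfies $|R|\le1$ on $[\kappa^2,1]$, then
\begin{equation}\label{eq:KL}
|R(s^2)|\le e^{-2J(s)}\qquad(0<s<\kappa).
\end{equation}
We include the proof. The case $\kappa=1$ is immediate. For $\kappa<1$, use the principal square root to define
\[
\Phi(t)=\beta\,\mathrm{Re}\int_{\kappa^2}^t\sqrt{\frac{w-\kappa^2}{w-1}}\,\frac{dw}w,\qquad t\in\mathbb C\setminus(\{0\}\cup[\kappa^2,1]).
\]
The residues at $0$ and $\infty$ are real, so $\Phi$ is single-valued and harmonic. It tends to zero on $[\kappa^2,1]$, where the root is purely imaginary. It equals $r\log|t|+O(1)$ near $0$ and $\beta\log|t|+O(1)$ near $\infty$. Hence $\log|R|-\Phi$ is subharmonic, bounded above near $0$ and $\infty$, and nonpositive on $[\kappa^2,1]$. By the maximum principle it is nonpositive everywhere. Since $\Phi(s^2)=-2J(s)$, this proves \eqref{eq:KL}.

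Now put $s(\theta)=|e^{i\theta}-\alpha|/(1+\alpha)$, which ranges over $[\frac{1-\alpha}{1+\alpha},1]$. Write $F=(x-\alpha)^rP$. Since $P$ is real, $|P(e^{i\theta})|^2$ is a polynomial of degree at most $\beta-r$ in $\cos\theta$, and hence in $s(\theta)^2$. Thus $|F(e^{i\theta})|^2=R(s(\theta)^2)$, where $R$ has degree at most $\beta$ and is divisible by $t^r$. We claim that
\begin{equation}\label{eq:circle}
|F(e^{i\theta})|\le e^{-J(s(\theta))}.
\end{equation}
If $s(\theta)\ge\kappa$, the right side is one. Otherwise $[\kappa,1]$ lies in the range of $s$, so $|R|\le1$ on $[\kappa^2,1]$ and \eqref{eq:KL} applies. Taking $\theta=0$ gives the bound on $F(1)$.

By \eqref{eq:slope}, $J$ is convex in $\log s$. The mean of $\log s(\theta)$ over the circle is $-\log(1+\alpha)$. Jensen's formula, followed by \eqref{eq:circle} and Jensen's inequality, gives
\[
\log|F(0)|\le r\log\alpha+\frac1{2\pi}\int_{-\pi}^\pi\log|F(e^{i\theta})|\,d\theta
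\le r\log\alpha-J\Big(\frac1{1+\alpha}\Big)\le-J\Big(\frac\alpha{1+\alpha}\Big).
\]
The last step uses the upper bound $r$ in \eqref{eq:slope}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Bias.} Write $[u^\ell]$ for the coefficient of $u^\ell$, and define functionals on $\cP$ by
\[
A(F)=\sum_{\ell\le k}a_\ell\,[u^\ell]F(p+qu),\qquad \bar A(F)=\sum_{\ell\le k}\bar a_\ell\,[u^\ell]F(q-qu).
\]
Evaluating on monomials shows that $B(a)$ and $\bar B(\bar a)$ are the dual norms of $F\mapsto A(F)-F(1)$ and $F\mapsto\bar A(F)-F(0)$.

\begin{lemma}\label{lem:mult}
The minimizers in \eqref{eq:LP} satisfy $B(a),\bar B(\bar a)\le\varepsilon_k$. For all $\ell\le k$, they also satisfy $|a_\ell|,|\bar a_\ell|\le1+3^k\varepsilon_k$.
\end{lemma}

\begin{proof}
For $k=\beta$, multipliers equal to one give $B=\bar B=0$. Let $k<\beta$. By Lemma~\ref{lem:zero} with $\alpha=p$, evaluation at $1$ has norm at most $\varepsilon_k$ on the multiples of $(x-p)^{k+1}$ in $\cP$. By the Hahn--Banach theorem, it extends to a functional $E$ on $\cP$ of norm at most $\varepsilon_k$. The functional $F\mapsto F(1)-E(F)$ vanishes on these multiples, so it has the form $A$ for some $a$. Hence $\min B\le\varepsilon_k$. The same argument for evaluation at $0$, with $\alpha=q$, gives $\min\bar B\le\varepsilon_k$, because $q/(1+q)\le\rho$.

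Next take $F=((x-p)/q)^\ell$. It has $A(F)=a_\ell$, $F(1)=1$ and $\|F\|_1=\rho^{-\ell}\le3^k$, so $|a_\ell-1|\le3^k\varepsilon_k$. For $\bar a_\ell$, use $F=(1-x/q)^\ell$, whose norm is $(1+1/q)^\ell\le3^k$.
\end{proof}

Let $\bp=(p_1,\dots,p_n)$. By independence, applied to each monomial of $Y_i$,
\begin{equation}\label{eq:gen}
\begin{aligned}
\E\Big[Y_i\prod_{j\in\cN_i}\Big(1+u\frac{z_j-p_j}{p_j}\Big)\Big]&=Y_i\big(\bp+u(\mathbf 1-\bp)\big),\\
\E\Big[Y_i\prod_{j\in\cN_i}\Big(1+u\frac{p_j-z_j}{1-p_j}\Big)\Big]&=Y_i(\bp-u\bp).
\end{aligned}
\end{equation}
Obtain $F_i\in\cP$ from $Y_i$ by substituting $z_j=1-\frac{1-p_j}{q}(1-x)$, and obtain $\bar F_i\in\cP$ by substituting $z_j=\frac{p_j}qx$. Since $p_j\in[p,q]$, each substituted polynomial has $\ell_1$ norm at most one. Hence $\|F_i\|_1,\|\bar F_i\|_1\le\Ym$. Also $F_i(1)=Y_i(\mathbf 1)$ and $\bar F_i(0)=Y_i(\mathbf 0)$.

The right sides of \eqref{eq:gen} are $F_i(p+qu)$ and $\bar F_i(q-qu)$. Comparing coefficients gives $\E[Y_iw_i]=A(F_i)-\bar A(\bar F_i)$. By Lemma~\ref{lem:mult}, this is within $2\Ym\varepsilon_k$ of $Y_i(\mathbf 1)-Y_i(\mathbf 0)$. Averaging over $i$ proves the bias bound.

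\paragraph{Variance Bound.} We use a case of the variance drop inequality \cite{MB}. The functions $\chi_\cS=\prod_{j\in\cS}(z_j-p_j)/\sqrt{p_j(1-p_j)}$ form an orthonormal basis. The expansion of $Y_iw_i$ involves only sets $\cS\subseteq\cN_i$, and each nonempty $\cS$ lies in at most $\dout$ neighborhoods. Cauchy--Schwarz gives
\begin{equation}\label{eq:drop}
\Var[\widehat{\TTE}]=\frac1{n^2}\sum_{\cS\ne\varnothing}\Big(\sum_{i:\,\cS\subseteq\cN_i}\E[Y_iw_i\chi_\cS]\Big)^2
\le\frac{\dout}{n^2}\sum_i\Var[Y_iw_i]\le\frac{\dout\Ym^2}n\max_i\E[w_i^2].
\end{equation}
Both $(1-p_j)/p_j$ and $p_j/(1-p_j)$ are at most $q/p$. By orthonormality and Lemma~\ref{lem:mult},
\[
\E[w_i^2]\le\sum_{\ell\le k}\binom\din\ell\Big(\frac qp\Big)^\ell(|a_\ell|+|\bar a_\ell|)^2\le4(1+3^k\varepsilon_k)^2\Big(\frac{e\din q}{kp}\Big)^k.
\]
Together with \eqref{eq:drop}, this completes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

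Rescale so that $\Ym=1$.

\paragraph{Upper Bound.} Use \eqref{eq:w} with $k=\beta$, $\bar a=0$, and $a$ a minimizer for $\Lambda(n/d)$. By \eqref{eq:gen}, the squared bias is at most the first term in \eqref{eq:Lambda}. By \eqref{eq:drop}, the variance is at most the second.

\paragraph{Duality.} For $F\in\cP$, write
\[
F(p+qu)=\sum_\ell f_\ell u^\ell,\qquad\|F\|_*^2=\sum_\ell f_\ell^2/N_\ell,\qquad\tau(F)=F(1)-F(0).
\]
We claim that
\begin{equation}\label{eq:dual}
\Lambda(m)=\max_{0\ne F\in\cP}\frac{\tau(F)^2}{\|F\|_1^2+m\|F\|_*^2}.
\end{equation}
Give $\cP\oplus\cP$ the norm $(\|F_1\|_1^2+m\|F_2\|_*^2)^{1/2}$. The right side of \eqref{eq:dual} is the squared norm of the functional $(F,F)\mapsto\tau(F)$ on the diagonal. Its extensions to $\cP\oplus\cP$ are exactly the maps $(F_1,F_2)\mapsto(\tau-A)(F_1)+A(F_2)$, where $A(F)=\sum_\ell a_\ell f_\ell$ and $a\in\mathbb R^{\beta+1}$. The squared norm of such an extension is the objective in \eqref{eq:Lambda}. The Hahn--Banach theorem now gives \eqref{eq:dual}.

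\paragraph{Two Priors.} Let $\cG$ be $d$-regular with $m$ distinct in-neighborhoods. Fix $F=\sum_tc_tx^t\in\cP$. For each distinct neighborhood $\cN$, define the signal
\[
h_\cN(\bz)=\sum_{t\le\beta}c_t\binom dt^{-1}\sum_{\substack{\cS\subseteq\cN\\|\cS|=t}}\prod_{j\in\cS}z_j
=\sum_{\ell\le\beta}f_\ell\binom d\ell^{-1}\sum_{\substack{\cS\subseteq\cN\\|\cS|=\ell}}\prod_{j\in\cS}\frac{z_j-p}q.
\]
The two expressions agree because both are symmetric multilinear polynomials that equal $F(x)$ at $\bz=x\mathbf 1$. The first shows that the absolute coefficients of $h_\cN$ sum to $\|F\|_1$. The second shows that $\E[h_\cN^2]=\|F\|_*^2$.

Let $\zeta(x)=\sqrt2\cos(\pi x)\,\Ind(|x|\le\frac12)$. Draw $m$ independent baselines $\xi_\cN$ with density $\zeta^2$. For $\gamma>0$ with $\gamma\|F\|_1\le1/2$, consider the two priors
\[
Y_i(\bz)=\xi_{\cN_i}\pm\gamma h_{\cN_i}(\bz).
\]
Every draw satisfies Assumption~\ref{ass} and has $\TTE=\pm\gamma\tau(F)$.

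Let $P_\pm$ be the laws of the data, and put $H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. Given $\bz$, the data consist of $m$ independent values, whose densities under the two priors differ by shifts of $2\gamma h_\cN(\bz)$. Since $\zeta$ is absolutely continuous with $\|\zeta'\|_2=\pi$, we have $\|\zeta(\cdot+t)-\zeta\|_2\le\pi|t|$. Squared Hellinger distance is subadditive over products. Averaging over $\bz$ therefore gives
\begin{equation}\label{eq:hell}
H^2\le4\pi^2\gamma^2m\|F\|_*^2.
\end{equation}

\paragraph{Lower Bound.} Choose a maximizer in \eqref{eq:dual} with denominator one, and set $\gamma=1/(4\pi)$. The total variation distance is then at most $H\le1/2$. For any estimator $T$, the average of the two Bayes risks is at least
\[
\frac12\int\big[(T-\gamma\tau(F))^2+(T+\gamma\tau(F))^2\big]\min\{dP_+,dP_-\}\ge\frac{\gamma^2\tau(F)^2}2=\frac{\Lambda(m)}{32\pi^2}.
\]
To bound $\cR^*(n,d)$, take $m=\lfloor n/d\rfloor$ disjoint cliques of size $d$ with self-loops. Give each remaining unit only a self-loop and the outcome zero. The cliques contain at least half of the units, so the same argument loses at most a further factor of four. Finally, $\Lambda(m)\ge\Lambda(n/d)$.

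\paragraph{Unbiased Estimators.} Let $F^*$ be the polynomial with $f_\ell=N_\ell a_\ell^*/K$. Since $\tau(F)=\sum_\ell a_\ell^*f_\ell$ for every $F$, we have $\tau(F^*)=1$ and $\|F^*\|_*^2=1/K$. Suppose $T$ is unbiased, with variance at most $V$ throughout the model. For small $\gamma$, Cauchy--Schwarz and \eqref{eq:hell} give
\[
2\gamma=\E_+T-\E_-T\le H\Big(\sqrt{\E_+T^2}+\sqrt{\E_-T^2}\Big)\le4\pi\gamma\sqrt{m/K}\,\sqrt{V+\gamma^2}.
\]
Letting $\gamma\to0$ yields $V\ge K/(4\pi^2m)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a polynomial that nearly attains the bound in Lemma~\ref{lem:zero}. Lemma~\ref{lem:leg} does this in the supremum norm, Lemma~\ref{lem:loc} passes to the $\ell_1$ norm, and Lemma~\ref{lem:ext} combines the two. Write $\lambda=p\beta$.

\begin{lemma}\label{lem:leg}
Let $b\ge r\ge1$ be integers with $b-r$ even and $r\ge\rho(b+1)$, and put $J=J(b,r,\rho)$. There is a real polynomial $Q$ of degree $(b-r)/2$ such that $u(s)=s^rQ(s^2)$ satisfies $\max_{[0,1]}|u|=1$ and $u(\rho)\gtrsim(1+J)^{-2}e^{-J}$.
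\end{lemma}

\begin{proof}
The $r$th derivative of the Legendre polynomial $P_b$ is even, so it equals $Q(1-x^2)$ for a polynomial $Q$ of degree $(b-r)/2$. Then $U(y)=u(\sech y)$ is the associated Legendre function $(1-x^2)^{r/2}P_b^{(r)}(x)$ at $x=\tanh y$. In this variable, the associated Legendre equation reads
\[
U''=VU,\qquad V(y)=r^2-b(b+1)\sech^2y.
\]
The function $U$ is even, and $U,U'\to0$ at infinity. Rescale $Q$ so that $\max|U|=1$ and $U>0$ for large $y$.

\emph{Step 1: rescaling.} On $[0,\infty)$, $V$ is increasing and has one zero $y_0$. Since $r\le b$, we have $y_0^2\ge\tanh^2y_0\ge1/(b+1)$. Define $y_*>0$ by $\sech y_*=\rho$. The hypothesis on $r$ and the bound $\rho\ge1/3$ give $y_0<y_*<2$. Put $\delta=(b^2y_0)^{-1/3}$, and note that $\delta\le2y_0$. Define
\[
g(\sigma)=U(y_0+\delta\sigma),\qquad v(\sigma)=\delta^2V(y_0+\delta\sigma),\qquad\sigma_*=(y_*-y_0)/\delta,
\]
so that $g''=vg$. On $[0,6]$ we have $V'(y)\asymp b^2y$, and hence $|V(y)|\asymp b^2|y^2-y_0^2|$. For $y=y_0+\delta\sigma$ in this interval, it follows that $|v(\sigma)|\asymp|\sigma|(y+y_0)/y_0$. Since $y_*+\delta\le6$,
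\begin{equation}\label{eq:v}
|\sigma|\lesssim|v(\sigma)|\lesssim(1+|\sigma|)^2\qquad(-y_0/\delta\le\sigma\le\sigma_*+1).
\end{equation}

\emph{Step 2: the region $\sigma\ge0$.} Here $(gg')'=g'^2+vg^2\ge0$ and $gg'\to0$, so $g^2$ is nonincreasing. Thus $g$ is positive, nonincreasing and convex. Also $g'^2-vg^2$ has derivative $-v'g^2\le0$ and tends to zero, so
\begin{equation}\label{eq:ric}
|g'|\ge\sqrt v\,g.
\end{equation}
Consequently $|g'|'=-vg\ge-\sqrt v\,|g'|$, which integrates to
\begin{equation}\label{eq:decay}
|g'(\sigma_*)|\ge e^{-W}|g'(0)|,\qquad W=\int_0^{\sigma_*}\sqrt v\,d\sigma=\int_{y_0}^{y_*}\sqrt V\,dy\le J.
\end{equation}
The last inequality follows from the substitution $\nu=\sech y$ and $b(b+1)\ge b^2$. Convexity gives $|g'(\sigma+1)|\le g(\sigma)-g(\sigma+1)\le g(\sigma)$. For $0\le\sigma\le\sigma_*$, \eqref{eq:v} then yields
\begin{equation}\label{eq:back}
|g'(\sigma)|=|g'(\sigma+1)|+\int_\sigma^{\sigma+1}vg\lesssim(1+\sigma)^2g(\sigma).
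\end{equation}

\emph{Step 3: $|g'(0)|\gtrsim1$.} By convexity, \eqref{eq:ric} and \eqref{eq:v},
\[
g(0)\le g(1)+|g'(0)|\le\big(v(1)^{-1/2}+1\big)|g'(0)|\lesssim|g'(0)|.
\]
With \eqref{eq:ric}, this shows that $g'<0$ on $[0,\infty)$. Let $\sigma_1<0$ be the largest critical point of $g$. It exists and is at least $-y_0/\delta$, because $U'(0)=0$.

We now use Sonin's argument \cite[\S7.31]{Szego}. On $[-y_0/\delta,0)$, the function $g^2-g'^2/v$ has derivative $v'g'^2/v^2\ge0$. Among the critical points in this interval, $|g|$ is therefore largest at $\sigma_1$. Since $U$ is even, $|g(\sigma_1)|=1$. On $[\sigma_1,0]$ the function $g$ is decreasing, hence positive, hence concave. By \eqref{eq:back} and \eqref{eq:v},
\[
g(0)\gtrsim|g'(0)|=\int_{\sigma_1}^0|v|g\gtrsim\sigma_1^2\,g(0).
\]
So $|\sigma_1|\lesssim1$, and concavity gives $1=g(\sigma_1)\le g(0)+|\sigma_1||g'(0)|\lesssim|g'(0)|$.

Combining Step 3 with \eqref{eq:decay} and \eqref{eq:back} gives $u(\rho)=g(\sigma_*)\gtrsim(1+\sigma_*)^{-2}e^{-J}$. Finally, \eqref{eq:v} implies $\sigma_*^{3/2}\lesssim W\le J$.
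\end{proof}

\begin{lemma}\label{lem:loc}
Suppose $\lambda\ge1$. Let $F_0$ be a polynomial of degree at most $b\le\beta$ with $|F_0|\le1$ on the unit circle, divisible by $(x-p)^r$ for some $r\ge\rho b$. For an integer $L\ge1$, let $D(x)=(1+x+\dots+x^{L-1})/L$. Then $\|F_0D^4\|_1\lesssim1+\lambda/L^3$.
\end{lemma}

\begin{proof}
Let $\tilde F(x)=x^bF_0(1/x)$. The coefficients of $\tilde FD^4$ are those of $F_0D^4$ in reverse order, so it suffices to bound $\|\tilde FD^4\|_1$.

For $|x|\le1$ we have $|\tilde F(x)|\le1$. For $|x|>1$, put $w=1/x$ and $\varphi(w)=(w-p)/(1-pw)$. The maximum principle applied to $F_0/\varphi^r$ gives $|F_0(w)|\le|\varphi(w)|^r\le|\varphi(w)|^{\rho b}$. Hence
\[
\log|\tilde F(x)|\le b\,\psi(w),\qquad\psi(w)=\rho\log|\varphi(w)|-\log|w|.
\]
The function $\psi$ vanishes on the unit circle. Since $\rho(1-p^2)=q^2$, its radial derivative satisfies
\[
|w|\,\frac{\partial\psi}{\partial|w|}=\mathrm{Re}\Big(\frac{q^2w}{(w-p)(1-pw)}-1\Big)=\mathrm{Re}\,\frac{p(1-w)^2}{(w-p)(1-pw)}.
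\]
Let $|\theta|\le\pi$, and suppose $|x|>1$ and $|x-e^{i\theta}|\le\eta\le1/4$. The radial segment from $w$ to the unit circle has length at most $\eta$. Its points have modulus at least $4/5$ and lie within $|\theta|+2\eta$ of $1$. Integrating along it gives $b|\psi(w)|\lesssim\lambda\eta(\theta^2+\eta^2)$.

Choose $\eta=\frac14(\lambda^{1/3}+\lambda\theta^2)^{-1}$. Then $|\tilde F|\lesssim1$ on the disk of radius $\eta$ about $e^{i\theta}$, and Cauchy's estimate gives
\[
|\tilde F'(e^{i\theta})|\lesssim\lambda^{1/3}+\lambda\theta^2.
\]
On the unit circle, $|D|\lesssim(1+L|\theta|)^{-1}$ and $|D'|\le L$. Therefore
\[
\int_{-\pi}^\pi\big|(\tilde FD^4)'(e^{i\theta})\big|\,d\theta
\lesssim\int_{-\pi}^\pi\Big(\frac{\lambda^{1/3}+\lambda\theta^2}{(1+L|\theta|)^4}+\frac L{(1+L|\theta|)^3}\Big)d\theta
\lesssim\frac{\lambda^{1/3}}L+\frac\lambda{L^3}+1\lesssim1+\frac\lambda{L^3}.
\]
Hardy's inequality \cite[\S3.6]{Duren} states that every polynomial $f=\sum_tc_tx^t$ satisfies $\sum_t|c_t|/(t+1)\le\frac12\int_{-\pi}^\pi|f(e^{i\theta})|\,d\theta$. Applied to $(\tilde FD^4)'$, it bounds the sum of the absolute nonconstant coefficients of $\tilde FD^4$. The constant coefficient has modulus at most one.
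\end{proof}

\begin{lemma}\label{lem:ext}
For $1\le r<\beta$, there is a nonzero $F\in\cP$ divisible by $x(x-p)^r$ with
\[
F(1)\gtrsim(1+J_r)^{-4}e^{-J_r}\|F\|_1.
\]
\end{lemma}

\begin{proof}
Since $\log(1/\rho)$ is convex in $p$, we have $\rho\ge9^{-p}$ for $p\le1/2$. If $\lambda\le64$, take $F=x(x-p)^{\beta-1}$, for which $F(1)/\|F\|_1=\rho^{\beta-1}\ge9^{-64}$.

Now let $\lambda>64$, and note that $4\lambda/3\le(1-\rho)\beta\le2\lambda$. If $r<\rho\beta$, it suffices to treat $r'=\lceil\rho\beta\rceil$ instead, since $r'<\beta$ and $J_{r'}\le3$ by \eqref{eq:Jsize}. So assume $\Delta=r-\rho\beta\ge0$. Set
\[
L=\begin{cases}1&\text{if }\Delta\ge\lambda/2,\\ \big\lceil\min\{\lambda^{1/3},\sqrt{\lambda/\Delta}\}\big\rceil&\text{if }\Delta<\lambda/2,\end{cases}
\]
where $\lambda/0=\infty$. Let $b$ be the element of $\{\beta-4L+2,\beta-4L+3\}$ with the same parity as $r$. Then $b\le\beta-1$, so $r\ge\rho(b+1)$. We claim that
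\begin{equation}\label{eq:claim}
b\ge r,\qquad\lambda/L^3\lesssim1+J_r,\qquad J(b,r,\rho)\le J_r+\log(1+J_r)+O(1).
\end{equation}
For $r<t<r/\rho$, differentiating the integral that defines $J$ gives
\begin{equation}\label{eq:dJ}
-\partial_tJ(t,r,\rho)=\int_\rho^{r/t}\frac{\nu\,d\nu}{\sqrt{(r^2/t^2-\nu^2)(1-\nu^2)}}
=\arsinh\sqrt{\frac{r^2-\rho^2t^2}{t^2-r^2}}\le\arsinh\sqrt{\frac{r-\rho t}{t-r}}.
\end{equation}

\emph{Case $\Delta\ge\lambda/2$.} Here $b\ge\beta-2\ge r-1$, so $b\ge r$ by parity. By \eqref{eq:Jsize}, $J_r\gtrsim\lambda$. For $b<t<\beta$ we have $r-\rho t\le2\lambda$ and $t-r\ge t-b$. By \eqref{eq:dJ},
\[
J(b,r,\rho)-J_r\le\int_0^2\arsinh\sqrt{2\lambda/t}\,dt\le\log\lambda+O(1).
\]

\emph{Case $\Delta<\lambda/2$.} Here $L^3\le8\lambda$, $L^2\Delta\le4\lambda$ and $4L\le\lambda/2$. Thus $b-r\ge(1-\rho)\beta-\Delta-4L\ge\lambda/3$. By \eqref{eq:Jsize}, $\lambda/L^3\le\max\{1,\Delta^{3/2}/\sqrt\lambda\}\lesssim1+J_r$. For $b<t<\beta$ we have $r-\rho t\le\Delta+4L$. By \eqref{eq:dJ},
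\[
J(b,r,\rho)-J_r\le4L\sqrt{3(\Delta+4L)/\lambda}\lesssim1.
\]

This proves \eqref{eq:claim} in both cases. Take $Q$ and $u$ from Lemma~\ref{lem:leg}, and put
\[
F_0(x)=x^{(b-r)/2}\Big(\frac{x-p}{1+p}\Big)^rQ\Big(\frac{(x-p)(1-px)}{(1+p)^2x}\Big),\qquad F=xF_0D^4.
\]
Then $F_0$ is a real polynomial of degree at most $b$, divisible by $(x-p)^r$, and $\deg F\le1+b+4(L-1)\le\beta$. On the unit circle, $(x-p)(1-px)/x=|x-p|^2$. Hence $|F_0(x)|=|u(|x-p|/(1+p))|\le1$ there, and $F(1)=u(\rho)$. Lemmas~\ref{lem:leg} and~\ref{lem:loc}, with \eqref{eq:claim}, give $F(1)\gtrsim(1+J_r)^{-3}e^{-J_r}$ and $\|F\|_1\lesssim1+J_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $F$ from Lemma~\ref{lem:ext}, scaled so that $\|F\|_1=1$. Then $\tau(F)=F(1)$, and $f_\ell=0$ for $\ell<r$. Since $|p+qu|\le1$ for $|u|=1$, Parseval's identity gives $\sum_\ell f_\ell^2\le1$. For $r\le\ell\le\beta$,
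\[
N_\ell\ge\Big(\frac{dq}{\ell p}\Big)^\ell\ge\Big(\frac{dq}{\beta p}\Big)^r\ge m.
\]
Thus $m\|F\|_*^2\le1$, and \eqref{eq:dual} gives $\Lambda(m)\ge F(1)^2/2$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Again take $\Ym=1$.

\paragraph{Part (a).} Apply Theorem~\ref{thm:upper} with $k=r-1$. By \eqref{eq:slope}, $\varepsilon_k\ge\rho^r\ge3^{-r}$, so $1+3^k\varepsilon_k\le4\cdot3^k\varepsilon_k$. The variance is then at most $64\varepsilon_k^2$, and the squared bias is at most $4\varepsilon_k^2$. The lower bound follows from Theorems~\ref{thm:minimax} and~\ref{thm:lower}.

\paragraph{Part (b).} Let $r_+=\lceil\rho\beta+4\omega\rceil$ and $r_-=\lfloor\rho\beta+\omega/4\rfloor$. We have $C_0\le\omega\le C_0^{-2/3}p\beta$, so $2\le r_-\le r_+<\beta$ when $C_0$ is large. By \eqref{eq:Jsize}, $J_{r_+}\ge\frac83\log(1/\epsilon)$ and $J_{r_-}\le\frac38\log(1/\epsilon)$. For large $C_0$, part (a) therefore gives $\cR^*\le\epsilon^2$ when $n\ge C'd^{r_+}$, and $\cR^*>\epsilon^2$ when $n\le c'd^{r_-+1}$. Here $c',C'>0$ do not depend on $d$. The claim follows because $r_+<\rho\beta+5\omega$ and $r_-+1>\rho\beta+\omega/4$.

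\paragraph{Part (c).} Fix a small $\eta>0$, and apply Theorem~\ref{thm:upper} with $k=\lfloor(\kappa-\eta)\beta\rfloor$. Since $\log d=o(\beta\log(d/\beta))$, the logarithm of the variance bound is $-(\eta+o(1))\beta\log(d/\beta)$. The bias bound therefore dominates, and
\[
\limsup\beta^{-1}\log\cR(\cG)\le-2I(\kappa-\eta).
\]
Next let $r=\lceil(\kappa+\eta)\beta\rceil$. Eventually $r<\beta$ and $m\le n\le(d/\beta)^r$, so Theorems~\ref{thm:minimax} and~\ref{thm:lower} give $\cR(\cG)\gtrsim(1+J_r)^{-8}e^{-2J_r}$. If $\kappa+\eta<\rho$, then eventually $J_r=0$, which proves the first claim. In general, $\liminf\beta^{-1}\log\cR(\cG)\ge-2I(\kappa+\eta)$. Letting $\eta\to0$ proves the second claim.

For unbiased estimators, let $\ell$ be the largest odd integer not exceeding $\beta$. Then $a_\ell^*\ge1$, so $K\ge N_\ell\ge(d/\beta)^{\beta-1}$. Hence $K/m\ge K/n\to\infty$, and Theorem~\ref{thm:minimax} applies.

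\paragraph{Part (d).} The choices $a=0$ and $a=a^*$ in \eqref{eq:Lambda} give $\Lambda(m)\le\min\{1,K/m\}$. If $p\le1/3$, then $a_\ell^*\ge3/4$ for all $\ell\ge1$. The polynomial $F^*$ of Appendix~\ref{app:minimax} therefore satisfies
\[
\|F^*\|_1\le\rho^{-\beta}\sum_\ell N_\ell a_\ell^*/K\le\tfrac43\,9^{p\beta}.
\]
Substituting $F^*$ into \eqref{eq:dual} gives $\Lambda(m)\ge\big(\frac{16}9\,81^{p\beta}+m/K\big)^{-1}$. Theorem~\ref{thm:minimax} now gives the stated bounds. For fixed $\beta$, the quantity $K$ is of order $(d/p)^\beta$. \qed

\end{document}
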